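\documentclass[11pt]{amsart}

\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Om}{\Omega}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\pr}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\FLip}{Fr-Lip}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\diam}{diam}

\title[Vector valued $L^1$ transport duality by a first variation]
{Duality in unbalanced $L^1$ optimal transport for vector valued measures by a single first variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The $L^1$ transport cost between two vector valued measures can be computed by maximizing over Lipschitz potentials or by minimizing over flows. Todeschi, M\'etivier and Mirebeau proved this equivalence for measures of equal mass, and for unequal masses under a total variation or a quadratic penalization. Their proofs rest on convex duality theorems, and the shortest related argument rests on the Hahn--Banach theorem. In this paper we prove the three results at once, together with the existence of all optimizers, using only the extraction of convergent subsequences and one first variation. We penalize the residual of the divergence constraint on finitely many test functions. At a minimizer, this residual is an admissible potential whose value is at least the cost of the flow.
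\end{abstract}

\maketitle

\section{Introduction}

Transport costs between vector valued measures are used to compare multi-component data, such as color images \cite{RCLO} and seismograms \cite{TMM}. Their use depends on a duality formula: the potential gives the derivative of the cost with respect to the data, and the flow certifies that a computed potential is nearly optimal. This paper is about how little is needed to prove that formula.

\subsection{Optimal transport of vector valued measures}

Let $\Om\subset\R^d$ be a compact convex set with non-empty interior, and let $\mu,\nu$ be finite measures on $\Om$ with values in a finite dimensional Euclidean space $V$. When $\mu(\Om)=\nu(\Om)$, the formula reads
\begin{equation}\label{eq:intro}
\max_{\phi\in\Cc(\Om;V)}\left\{\int_\Om\pr{\phi}{\nu-\mu}_V\,,\ |\nabla\phi|\le1\text{ a.e.}\right\}
=\min_{\sigma\in\Mc(\Om;V^d)}\left\{\int_\Om|\sigma|\,,\ \dv\sigma=\mu-\nu\right\}.
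\end{equation}
For $V=\R$ the two sides are the Kantorovich--Rubinstein and the Beckmann formulations of the $1$-Wasserstein distance \cite[Chapter 4]{San}. For general $V$, with the Frobenius norm on $V^d$, this is Proposition 3.1 and Theorem 3.2 of Todeschi, M\'etivier and Mirebeau \cite{TMM}. To allow unequal masses, these authors add a source $\delta$ to the constraint. They charge for it either $\lambda\int_\Om|\delta|$, extending the scalar model of Piccoli and Rossi \cite{PR}, or $\frac\lambda2\int_\Om|\delta|^2$, and in both cases they prove duality and existence of optimizers \cite[Theorems 3.4, 3.5 and 3.8]{TMM}.

\subsection{Earlier proofs of duality}

In \cite{TMM}, following \cite[Section 1.6.3]{San}, the gradient constraint in \eqref{eq:intro} is perturbed. The resulting value function is shown to be convex and lower semi-continuous, its Legendre transform is computed through a density argument, and the Fenchel--Moreau theorem is applied. The optimal flow is obtained as a subgradient. Each unbalanced model then has its own existence proofs and its own application of the Fenchel--Rockafellar theorem. The latter theorem is also the tool used in \cite{LLSV} for the scalar unbalanced problem, and in \cite{RCLO} for another vector valued model.

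The shortest argument we know is that of Ciosmak \cite[Theorem 3.3]{Cio}, for the balanced problem on $\R^d$ with the operator norm. The linear form $\nabla\phi\mapsto\int\pr{\phi}{\nu-\mu}_V$ is extended by the Hahn--Banach theorem, the extension is an optimal flow, and an optimal potential is found separately by the Arzel\`a--Ascoli theorem. The same device is classical for the flat norm \cite[4.1.12]{Fed}. In \cite{Cio,RCLO} the duality step concerns $\Cc^1$ potentials, so that an approximation must be added to reach all the potentials allowed in \eqref{eq:intro}.

\subsection{Contribution and structure of the paper}

All these proofs combine compactness with a general theorem of Hahn--Banach type. We show that the second ingredient can be dropped. One construction, Proposition \ref{prop:pair}, produces the flow, the source and the potential together, for the three models. It replaces the three duality arguments of \cite{TMM} and all the separate existence proofs. The reverse inequality follows from one averaging formula. In the quadratic case we also obtain the result for arbitrary measures, whereas it is stated in \cite{TMM} for $L^2$ densities.

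With respect to \cite{Cio}, the simplification lies in the prerequisites and in the joint treatment of the three models. If the Hahn--Banach theorem is taken for granted, quoting it takes fewer lines than the first variation below, which is carried out in full.

Producing multipliers as limits of penalized residuals is an old idea, see Beltrami \cite{Bel} and McShane \cite{McS}. The closest work in method is that of Korman, McCann and Seis \cite{KMS}, who use a quadratic penalty to prove linear programming duality and Levin's duality for capacity constrained transport. Flow problems with a squared divergence also appear as dual formulations of sandpile models \cite{BP,DI}. Our adaptation is to measure the residual in a finite dimensional space of $\Cc^1$ functions. The residual is then differentiable whatever the data, and its gradient can be bounded by testing against Dirac masses.

Section \ref{sec:not} fixes the notation. Sections \ref{ssec:weak} and \ref{ssec:pair} contain the proof, and the three theorems are read off in Sections \ref{ssec:bal}--\ref{ssec:quad}.

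\section{Notations}\label{sec:not}

We write $|\cdot|$ for the Euclidean norms of $\R^d$, $V$ and $V^d$, the last one being the Frobenius norm, and $|\cdot|_\infty$, $|\cdot|_2$ for the uniform and $L^2$ norms of functions on $\Om$. For $W=V$ or $V^d$, the space of finite measures $\Mc(\Om;W)$ is the dual of $\Cc(\Om;W)$. The duality product and the total variation are
\[
\pr{\psi}{m}\coloneqq\int_\Om\pr{\psi}{m}_W\,,\qquad
\|m\|\coloneqq\int_\Om|m|=\sup_{|\psi|_\infty\le1}\pr{\psi}{m}\,.
\]
As a supremum, $\|\cdot\|$ is weakly-* lower semi-continuous. An integrable function is identified with the measure of which it is the density, so that $\pr{\cdot}{\cdot}$ is also the $L^2$ scalar product.

The space $\Cc^1(\Om;V)$ is normed by $|\psi|_\infty+|\nabla\psi|_\infty$. It is separable, being isometric to a subspace of $\Cc(\Om;V)\times\Cc(\Om;V^d)$. For $\sigma\in\Mc(\Om;V^d)$ and $g\in\Mc(\Om;V)$, the equation $-\dv\sigma=g$ includes the zero flux boundary condition and means
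\begin{equation}\label{eq:div}
\pr{\nabla\psi}{\sigma}=\pr{\psi}{g}\,,\qquad\forall\psi\in\Cc^1(\Om;V)\,.
\end{equation}
As in \cite{TMM}, $\FLip$ is the set of those $\phi\in\Cc(\Om;V)$ whose distributional gradient in $\interior(\Om)$ is a function with $|\nabla\phi|\le1$ almost everywhere. Equivalently, $\pr{\phi}{\dv\xi}\le\int_\Om|\xi|$ for all $\xi\in\Cc^\infty_c(\interior(\Om);V^d)$, a condition which is preserved by uniform limits.

We use two compactness facts: a uniformly bounded sequence of $1$-Lipschitz functions on $\Om$ has a uniformly convergent subsequence, and a bounded sequence of measures has a weakly-* convergent subsequence. Both come from the same diagonal extraction, on a countable dense subset of $\Om$ or of $\Cc(\Om;W)$.

\section{Duality for vector valued measures}

We first show that the value of a potential never exceeds the cost of a flow. We then construct a potential and a flow for which the opposite inequality holds.

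\subsection{Weak duality}\label{ssec:weak}

For $\Cc^1$ potentials the following bound is immediate from \eqref{eq:div}. In general we average over small homothetic copies of $\Om$, which merges into one integral the convolution and the dilation used in \cite{TMM}.

\begin{proposition}\label{prop:weak}
If $-\dv\sigma=g$ and $\phi\in\FLip$, then $\pr{\phi}{g}\le\|\sigma\|$.
\end{proposition}

\begin{proof}
Fix a probability density $\rho\in\Cc_c^\infty(\interior(\Om))$ and define, for $0<t<1$, the smooth function
\[
\phi_t(x)\coloneqq\int_\Om\phi(z)\,\rho_{t,x}(z)\,\mathrm dz\,,\qquad
\rho_{t,x}(z)\coloneqq t^{-d}\rho\Big(\frac{z-(1-t)x}{t}\Big)\,.
\]
For $x\in\Om$, the probability density $\rho_{t,x}$ has compact support in $(1-t)x+t\interior(\Om)$. This set lies in $\interior(\Om)$ by convexity, and within distance $t\diam(\Om)$ of $x$. Hence $\phi_t\to\phi$ uniformly on $\Om$ as $t\to0$. Since $\nabla_x\rho_{t,x}=-(1-t)\nabla_z\rho_{t,x}$, we have $\nabla\phi_t(x)=(1-t)\int_\Om\rho_{t,x}\nabla\phi$, which has norm at most one. Therefore $\pr{\phi_t}{g}=\pr{\nabla\phi_t}{\sigma}\le\|\sigma\|$, and we let $t\to0$.
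\end{proof}

\subsection{Construction of the optimizers}\label{ssec:pair}

A formal computation explains the construction. Replace the constraint $-\dv\sigma=f$ by a penalty, and minimize $\|\sigma\|+\frac k2|f+\dv\sigma|_2^2$. In terms of the residual $\phi=k(f+\dv\sigma)$, the derivative of the penalty with respect to $\sigma$ is $-\nabla\phi$. At a minimizer nothing is gained by adding a point mass to $\sigma$, so $|\nabla\phi|\le1$. Nothing is gained by shrinking $\sigma$ either, so $\|\sigma\|\le\pr{\nabla\phi}{\sigma}\le\pr{\phi}{f}$.

This reasoning becomes rigorous once the residual is projected on a finite dimensional space. We include two parameters $a$ and $b$, which account for the two penalizations of the mass imbalance. The balanced case is $a=b=0$, where $\eta$ can be ignored.

\begin{proposition}\label{prop:pair}
Let $a,b\ge0$ and $f\in\Mc(\Om;V)$, with $f(\Om)=0$ if $a=b=0$. There exist $\sigma\in\Mc(\Om;V^d)$, $\eta\in\Mc(\Om;V)$ and $\phi\in\FLip$, with $a|\phi|_\infty\le1$, such that
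\begin{equation}\label{eq:pair}
-\dv\sigma+a\eta+b\phi=f\qquad\text{and}\qquad\|\sigma\|+\|\eta\|+b|\phi|_2^2\le\pr{\phi}{f}\,.
\end{equation}
\end{proposition}

\begin{proof}
Let $X_1\subset X_2\subset\cdots$ be finite dimensional subspaces of $\Cc^1(\Om;V)$ which contain the constants and have dense union, and set $b_k\coloneqq b+1/k$. Fix $k$. Since $\pr{\cdot}{\cdot}$ is a scalar product on $X_k$, every pair of measures $(\sigma,\eta)$ has a unique residual $u=u(\sigma,\eta)\in X_k$ such that
\begin{equation}\label{eq:res}
\pr{\nabla\psi}{\sigma}+a\pr{\psi}{\eta}+b_k\pr{\psi}{u}=\pr{\psi}{f}\,,\qquad\forall\psi\in X_k\,.
\end{equation}
The map $u$ is affine and weakly-* continuous. The functional
\[
(\sigma,\eta)\longmapsto\|\sigma\|+\|\eta\|+\frac{b_k}{2}|u(\sigma,\eta)|_2^2
\]
is thus weakly-* lower semi-continuous, with bounded sublevel sets, and it has a minimizer $(\sigma_k,\eta_k)$. We set $\phi_k\coloneqq u(\sigma_k,\eta_k)$.

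Take any $(\sigma,\eta)$ and compare the minimizer with $(1-s)(\sigma_k,\eta_k)+s(\sigma,\eta)$. Using the triangle inequality for $\|\cdot\|$, dividing by $s$ and letting $s\to0^+$, we find
\[
\|\sigma_k\|+\|\eta_k\|\le\|\sigma\|+\|\eta\|+b_k\pr{\phi_k}{u(\sigma,\eta)-\phi_k}\,.
\]
By \eqref{eq:res} with $\psi=\phi_k$, this reads
\begin{equation}\label{eq:var}
\|\sigma_k\|+\|\eta_k\|+b_k|\phi_k|_2^2-\pr{\phi_k}{f}
\le\big(\|\sigma\|-\pr{\nabla\phi_k}{\sigma}\big)+\big(\|\eta\|-\pr{a\phi_k}{\eta}\big)\,.
\end{equation}
Let $\eta=0$ and let $\sigma$ be the Dirac mass at $x\in\Om$ with weight $r\nabla\phi_k(x)$, $r>0$. The right-hand side equals $r|\nabla\phi_k(x)|\,(1-|\nabla\phi_k(x)|)$ and is bounded below as $r\to\infty$, so $|\nabla\phi_k(x)|\le1$. In the same way, $\sigma=0$ and a Dirac mass $\eta$ with weight $ra\phi_k(x)$ give $a|\phi_k(x)|\le1$. Choosing finally $(\sigma,\eta)=(0,0)$, we have obtained
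\begin{equation}\label{eq:k}
|\nabla\phi_k|_\infty\le1\,,\qquad a|\phi_k|_\infty\le1\,,\qquad
\|\sigma_k\|+\|\eta_k\|+b_k|\phi_k|_2^2\le\pr{\phi_k}{f}\,.
\end{equation}

It remains to let $k\to\infty$. The functions $\phi_k$ are $1$-Lipschitz because $\Om$ is convex. They are also uniformly bounded. For $a>0$ this is part of \eqref{eq:k}. For $a=0$, constant test functions in \eqref{eq:res} give $\int_\Om\phi_k=f(\Om)/b_k$, which is bounded since $b>0$ or $f(\Om)=0$, and $\phi_k$ differs from its mean by at most $\diam(\Om)$. By \eqref{eq:k} the measures $\sigma_k,\eta_k$ are then bounded too. Along a subsequence, $\phi_k\to\phi$ uniformly and $(\sigma_k,\eta_k)\to(\sigma,\eta)$ weakly-*. In the limit, \eqref{eq:k} gives $\phi\in\FLip$, $a|\phi|_\infty\le1$ and the inequality in \eqref{eq:pair}. Equation \eqref{eq:res} for $(\sigma_k,\eta_k,\phi_k)$ gives
\[
\pr{\nabla\psi}{\sigma}+a\pr{\psi}{\eta}+b\pr{\psi}{\phi}=\pr{\psi}{f}
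\]
for all $\psi\in\bigcup_kX_k$, and by density for all $\psi\in\Cc^1(\Om;V)$.
\end{proof}

\subsection{Balanced case}\label{ssec:bal}

From now on $\mu,\nu\in\Mc(\Om;V)$ and $f\coloneqq\nu-\mu$. The transport cost is
\[
W_1^V(\mu,\nu)\coloneqq\sup_{\phi\in\FLip}\pr{\phi}{\nu-\mu}\in[0,+\infty]\,.
\]

\begin{theorem}[{\cite[Proposition 3.1 and Theorem 3.2]{TMM}}]\label{thm:bal}
If $\mu(\Om)=\nu(\Om)$, then the supremum defining $W_1^V(\mu,\nu)$ is attained, and
\[
W_1^V(\mu,\nu)=\min_{\sigma\in\Mc(\Om;V^d)}\big\{\|\sigma\|\,,\ \dv\sigma=\mu-\nu\big\}\,.
\]
\end{theorem}

\begin{proof}
By Proposition \ref{prop:weak}, $\pr{\phi}{f}\le\|\sigma\|$ for all admissible $\phi$ and $\sigma$. Proposition \ref{prop:pair} with $a=b=0$ provides an admissible pair with $\|\sigma\|\le\pr{\phi}{f}$.
\end{proof}

\subsection{Unbalanced case}\label{ssec:unbal}

For $\lambda>0$, the cost with total variation penalization is
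\begin{equation}\label{eq:T11}
\Tc^\lambda_{1,1}(\mu,\nu)\coloneqq\inf_{\delta\in\Mc(\Om;V)}W_1^V(\mu+\delta,\nu)+\lambda\|\delta\|\,.
\end{equation}

\begin{theorem}[{\cite[Theorems 3.4 and 3.5]{TMM}}]\label{thm:unbal}
For all $\mu,\nu\in\Mc(\Om;V)$, the infimum \eqref{eq:T11} is attained, and
\begin{align*}
\Tc^\lambda_{1,1}(\mu,\nu)
&=\max_{\phi\in\FLip}\big\{\pr{\phi}{\nu-\mu}\,,\ |\phi|_\infty\le\lambda\big\}\\
&=\min_{\substack{\sigma\in\Mc(\Om;V^d)\\ \delta\in\Mc(\Om;V)}}\big\{\|\sigma\|+\lambda\|\delta\|\,,\ \dv\sigma=\mu-\nu+\delta\big\}\,.
\end{align*}
\end{theorem}

\begin{proof}
For every admissible $\phi$ and every $\delta$,
\[
\pr{\phi}{f}=\pr{\phi}{f-\delta}+\pr{\phi}{\delta}\le W_1^V(\mu+\delta,\nu)+\lambda\|\delta\|\,.
\]
If $-\dv\sigma=f-\delta$, the right-hand side is at most $\|\sigma\|+\lambda\|\delta\|$ by Proposition \ref{prop:weak}. Proposition \ref{prop:pair} with $a=1/\lambda$, $b=0$ and $\delta\coloneqq\eta/\lambda$ provides an admissible triple with $\|\sigma\|+\lambda\|\delta\|\le\pr{\phi}{f}$. The three problems therefore have the same value, and this triple solves them.
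\end{proof}

\subsection{Quadratic penalization}\label{ssec:quad}

For $\lambda>0$, the cost with quadratic penalization is
\begin{equation}\label{eq:T12}
\Tc^\lambda_{1,2}(\mu,\nu)\coloneqq\inf_{\delta\in L^2(\Om;V)}W_1^V(\mu+\delta,\nu)+\frac\lambda2|\delta|_2^2\,.
\end{equation}
The next statement contains \cite[Theorem 3.8]{TMM}, in which $\mu,\nu\in L^2(\Om;V)$.

\begin{theorem}\label{thm:quad}
For all $\mu,\nu\in\Mc(\Om;V)$, the infimum \eqref{eq:T12} is attained, and
\begin{align*}
\Tc^\lambda_{1,2}(\mu,\nu)
&=\max_{\phi\in\FLip}\Big\{\pr{\phi}{\nu-\mu}-\frac1{2\lambda}|\phi|_2^2\Big\}\\
&=\min_{\substack{\sigma\in\Mc(\Om;V^d)\\ \delta\in L^2(\Om;V)}}\Big\{\|\sigma\|+\frac\lambda2|\delta|_2^2\,,\ \dv\sigma=\mu-\nu+\delta\Big\}\,.
\end{align*}
The optimal $\phi$ and $\delta$ are unique and satisfy $\phi=\lambda\delta$.
\end{theorem}

\begin{proof}
For every $\phi\in\FLip$ and $\delta\in L^2(\Om;V)$, expanding the square gives
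\begin{equation}\label{eq:square}
\begin{aligned}
\pr{\phi}{f}-\frac1{2\lambda}|\phi|_2^2+\frac1{2\lambda}|\phi-\lambda\delta|_2^2
&=\pr{\phi}{f-\delta}+\frac\lambda2|\delta|_2^2\\
&\le W_1^V(\mu+\delta,\nu)+\frac\lambda2|\delta|_2^2\,.
\end{aligned}
\end{equation}
If $-\dv\sigma=f-\delta$, the last expression is at most $\|\sigma\|+\frac\lambda2|\delta|_2^2$ by Proposition \ref{prop:weak}. Proposition \ref{prop:pair} with $a=0$, $b=1/\lambda$ and $\delta\coloneqq\phi/\lambda$ provides an admissible triple with
\[
\|\sigma\|+\frac\lambda2|\delta|_2^2\le\pr{\phi}{f}-\frac1{2\lambda}|\phi|_2^2\,.
\]
Again the three values agree and are attained. By \eqref{eq:square}, any optimal $\phi$ and any optimal $\delta$ then satisfy $|\phi-\lambda\delta|_2=0$, so both are unique.
\end{proof}

\begin{remark}[Operator norm]
The same proofs apply when gradients are measured in the operator norm and flows in the nuclear norm, as in \cite{Cio}. The only change is the Dirac mass $\sigma$ used in \eqref{eq:var}. Its weight becomes $r\,v\otimes e$, where $v\in V$ and $e\in\R^d$ are unit vectors maximizing $\pr{v}{\nabla\phi_k(x)e}_V$.
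\end{remark}

\section{Conclusions}

The three duality theorems of \cite{TMM}, with the existence of their optimizers, follow from an averaging formula and from the single inequality \eqref{eq:var}. Tested on Dirac masses, this inequality says that the residual is an admissible potential. Tested on zero, it closes the duality gap. The passage to the limit uses only the compactness that already serves to prove existence, and no extension, separation or minimax theorem is needed.

\end{document}
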